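\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sign}{sign}

\title{A logarithmic integral criterion for robust and adaptive finite time stabilization of integrator chains with vanishing control gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a chain of $r\ge2$ integrators with exactly measured state, whose unknown control gain takes values in $[0,\gamma_M]$. The mean of the gain over every interval of length $h$ is at least $\mu(h)$, where $\mu$ is positive, continuous and nondecreasing, with $\sup\mu<\gamma_M$. The perturbation is bounded by a multiple of the gain. We prove that some deterministic causal controller with locally bounded control stabilizes this class in finite time, with a settling time that tends to zero with the initial state, if and only if $\int_0^1\ln(1/\mu(h))\,dh<\infty$. In that case a static relay suffices, and so does an adaptive relay that does not know $\mu$. When $\gamma_M\ge36\sup\mu$, two more facts hold. If the integral diverges, the gain can keep the state from ever reaching the origin. If it converges, and the amplitude is at least twice the relative perturbation bound, the worst-case settling time of the static relay is optimal from every initial state, up to a factor depending only on $r$.
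\end{abstract}

\section{Introduction}

Higher order sliding mode control reduces many robust control problems to the finite time stabilization of the chain $z_1^{(r)}=\varphi(t)+\gamma(t)u$, where $\varphi$ and $\gamma$ are unknown measurable functions. The theory rests on the hypothesis that the gain $\gamma$ stays above a positive constant $\gamma_m$. We ask how much of this hypothesis is needed.

For known bounds, Levant \cite{Levant} designed controllers of every order by homogeneity, and Cruz-Zavala and Moreno \cite{CM} gave Lyapunov designs. Polyakov et al.\ \cite{PEP} used implicit Lyapunov functions, which go back to Korobov \cite{Korobov}. Harmouche, Laghrouche and Chitour \cite{HLC} showed that a stabilizer $u_0$ of the pure chain becomes robust when a relay is added, provided that $u_0$ is opposite in sign to the last partial derivative of its Lyapunov function. Under this geometric condition an excess of gain does no harm. That observation is our starting point.

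For unknown bounds, Huang et al.\ \cite{Huang} increase the relay amplitude until sliding occurs, and Plestan et al.\ \cite{Plestan} also let it decrease. The adaptive controller of \cite{HLC} brings chains of any length to a neighborhood of the origin. Laghrouche et al.\ \cite{Barrier} prescribe this neighborhood by barrier functions. In these works $\gamma_m$ may be unknown, but it exists.

Vanishing gains have been studied under persistent excitation, which bounds the mean of $\gamma$ from below on windows of one fixed length. Chitour and Sigalotti \cite{CS} proved that linear feedback then stabilizes the unperturbed chain exponentially. They also proved that, in dimension two, the rates attainable by linear feedback are bounded when the excitation is weak. Colonius and Mazanti \cite{ColM} recovered arbitrary rates for random switching. Doostmohammadian and Meskin \cite{DM} gave sufficient conditions for finite time stability under communication outages of restricted duration and frequency. We know of no necessary and sufficient condition for finite time stabilization of the chain with a vanishing gain.

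We describe the gain by a lower bound $\mu(h)$ on its means at every scale $h$, and we assume $|\varphi|\le\bar\Phi\gamma$. For $r\ge2$, finite time stabilization in the uniform sense of Section~2 turns out to be possible exactly when $\ln\mu$ is integrable at zero. The proof has three parts. First, a static relay of any amplitude larger than $\bar\Phi$ works under this condition. Second, a relay with one adaptive variable works without knowledge of $\mu$. If $\bar\Phi$ is unknown too, a variant still converges exactly in finite time. Third, when the condition fails, no deterministic causal controller with locally bounded control works, even if it measures $\gamma$. Necessity concerns the whole class of gains defined by $\mu$, not each of its members.

Section 2 formulates the problem and states the criterion. Sections 3 and 4 contain the robust and adaptive controllers. Section 5 proves necessity and a lower bound on the settling time, and Section 6 concludes.

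\section{Problem Formulation}

We study the system
\begin{equation}\label{sys}
\dot z=Jz+(\varphi(t)+\gamma(t)u)e_r,\qquad z(0)=z_0\in\mathbb R^r,
\end{equation}
where $Jz=(z_2,\dots,z_r,0)^T$ and $e_r=(0,\dots,0,1)^T$. Fix $\bar\Phi\ge0$, $\gamma_M>0$, and a continuous nondecreasing function $\mu:(0,\infty)\to(0,\infty)$ with $\bar\mu:=\sup\mu<\gamma_M$. A measurable pair $(\varphi,\gamma)$ is \emph{admissible} if
\[
(H)\qquad 0\le\gamma\le\gamma_M,\qquad|\varphi|\le\bar\Phi\gamma,\qquad
\frac1h\int_t^{t+h}\gamma\ \ge\ \mu(h)\quad\text{for all }t\ge0,\ h>0.
\]
The hypothesis of \cite{HLC}, namely $|\varphi|\le\bar\varphi$ and $\gamma_m\le\gamma\le\gamma_M$, is covered by $\mu\equiv\gamma_m$ and $\bar\Phi=\bar\varphi/\gamma_m$. A bound on $\varphi$ relative to $\gamma$ is unavoidable, since $z\equiv0$ and $|u|\le k$ force $|\varphi|\le k\gamma$.

For each $z_0$, a \emph{controller} assigns to every admissible pair a control $u\in L^\infty_{\rm loc}([0,\infty))$, in such a way that two pairs which agree on $[0,t]$ receive the same control on $[0,t]$. It may have memory and may use past and present values of $\gamma$. Its controls need not share a common bound.

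For relay feedbacks we put $\sign(0)=[-1,1]$. The positive results hold for all solutions of the resulting inclusion, which include the Filippov solutions \cite{Filippov}. The negative results also apply to feedbacks with several solutions, provided these are all global and have locally bounded controls. The construction of Section 5 then continues one solution piece by piece.

A controller \emph{stabilizes \eqref{sys} in finite time} if there are nondecreasing functions $\mathcal B,\mathcal T:[0,\infty)\to[0,\infty)$, both tending to $0$ at $0$, such that for every $z_0$ and every admissible pair
\[
|z(t)|\le\mathcal B(|z_0|)\ \text{ for }t\ge0,\qquad z(t)=0\ \text{ for }t\ge\mathcal T(|z_0|).
\]
This is the property given by the usual inequality $\dot V_1\le-cV_1^\beta$ with $0<\beta<1$.

\begin{theorem}\label{main}
Let $r\ge2$. Under $(H)$, the following statements are equivalent.
\begin{description}
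\item[$(i)$] Some controller stabilizes \eqref{sys} in finite time.
\item[$(ii)$] For every $k>\bar\Phi$, a static relay feedback of amplitude $k$ does so.
\item[$(iii)$] For every $k>\bar\Phi$, the adaptive relay of Section 4, which depends only on $r$ and $k$, does so.
\item[$(iv)$] The function $\mu$ satisfies
\begin{equation}\label{log}
\int_0^1\ln\frac1{\mu(h)}\,dh<\infty.
\end{equation}
\end{description}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
Each of $(ii)$ and $(iii)$ implies $(i)$. Theorems \ref{robust} and \ref{adaptive} below show that $(iv)$ implies $(ii)$ and $(iii)$. Theorem \ref{lower}$(i)$ shows that $(i)$ fails when $(iv)$ fails.
\end{proof}

Condition \eqref{log} holds for $\mu(h)=c\min(h,1)^\beta$ with any $\beta\ge0$. This covers $\gamma(t)=\sin^2t$. It also covers the indicator function of
\[
\bigcup_{n\ge1}\{t:\ 2^nt-\lfloor2^nt\rfloor<\delta2^{-n}\},\qquad0<\delta<1,
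\]
with $\mu(h)=\delta\min(h,1)/16$, although this gain is zero on a fraction at least $1-\delta$ of every unit interval. For $\mu(h)=c\exp(-h^{-\beta})$, the condition holds exactly when $\beta<1$. It plays no role for $r=1$, where $u=-k\sign(z)$ works for every $\mu$.

To express settling times, let $\psi$ be the inverse of the increasing bijection $\omega(h)=h\mu(h)$ of $(0,\infty)$, and set
\[
\Theta(v)=\int_0^v\frac{\psi(\sigma)}\sigma\,d\sigma,\qquad
[z]_\mu=\inf\{v>0:\ |z_i|\le v\,\psi(v)^{r-i},\ i=1,\dots,r\}.
\]
By Fubini's theorem, $\Theta(v)=\int_0^{\psi(v)}\ln(v/\omega(h))\,dh$. Hence, for any $v>0$, $\Theta(v)$ is finite if and only if \eqref{log} holds. Since $\mu$ is nondecreasing, for $m\ge1$ we have
\begin{equation}\label{sub}
\psi(mv)\le m\psi(v),\qquad\Theta(mv)\le m\Theta(v),\qquad[mz]_\mu\le m[z]_\mu.
\end{equation}

\section{Design of the robust controller}

We start from the weighted Gramian of the controllability function method \cite{Korobov,KS}. Put $E=\operatorname{diag}(r,r-1,\dots,1)$, $\xi(t)=e^{-tJ}e_r$, and
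\[
Q=\int_0^1(1-t)\xi\xi^Tdt,\qquad N=\int_0^1\xi\xi^Tdt.
\]
The entries of $\xi$ are linearly independent monomials, so $N\ge Q>0$. Since $\dot\xi=-J\xi$ and $t\dot\xi=(E-I)\xi$, integration by parts gives $JQ+QJ^T=e_re_r^T-N$ and $EQ+QE=N$. Define
\[
P=Q^{-1},\qquad s(x)=e_r^TPx,\qquad q(x)=x^TPNPx,\qquad\mathcal S=\{x:\ x^TPx=1\}.
\]
Then $q\ge1$ on $\mathcal S$, and
\begin{equation}\label{id}
2x^TPJx=s^2-q,\qquad2x^TPEx=q.
\end{equation}

Let $\alpha$ be a positive nondecreasing $C^1$ function on $(0,\infty)$, and let $\nu=\tau\alpha^{-1}\,d\alpha/d\tau\ge0$. For $z\ne0$ and $\eta>0$, define $\tau=\tau(z,\eta)>0$ and $x$ by
\begin{equation}\label{imp}
x_i=\frac{z_i}{\eta\,\alpha(\tau)\,\tau^{r+1-i}},\quad i=1,\dots,r,\qquad x\in\mathcal S.
\end{equation}
As $\tau$ runs from $0$ to $\infty$, the quantity $x^TPx$ runs from $\infty$ to $0$, and by \eqref{id} its derivative with respect to $\ln\tau$ is $-q-2\nu x^TPx<0$. So $\tau(z,\eta)$ is unique, of class $C^1$, and nonincreasing in $\eta$. Both of our controllers have the form
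\begin{equation}\label{law}
u=-k\sign(s(x)),\qquad\dot\eta=-\lambda\eta/\tau,\qquad\lambda\in\{0,\tfrac14\},
\end{equation}
and both use the Lyapunov function $V_1=\tau\alpha(\tau)$, with $V_1=0$ at $z=0$. The derivative $\partial V_1/\partial z_r$ is a positive multiple of $s$, which is the geometric condition of \cite{HLC}.

The function $V_1$ may increase while $\gamma$ is small. The next lemma replaces pointwise decrease by decrease over a time of order $\tau$.

\begin{lemma}\label{key}
There are $\varepsilon\in(0,1)$ and $L>0$, depending only on $r$, with the following property. Consider a solution of \eqref{sys}, \eqref{law} under $(H)$, with a constant or piecewise constant amplitude $k\ge\bar\Phi+\kappa$, where $\kappa>0$. Suppose that at time $t_0$ we have $z\ne0$, $\tau=\tau_0$, $\eta=\eta_0$ and
\begin{equation}\label{safe}
\eta_0\,\alpha(\tau_0)\le\varepsilon\kappa\,\mu(\varepsilon\tau_0).
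\end{equation}
Then $V_1$ reaches half of its value at $t_0$ within time $L\tau_0$, and until then it does not exceed twice that value.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{key}]
We use the time $\theta=\int_{t_0}^tdt/\tau$ and denote $d/d\theta$ by a prime. Put
\[
w=\frac{\varphi+\gamma u}{\eta\alpha(\tau)},\qquad D=-sw.
\]
By $(H)$ and \eqref{law},
\begin{equation}\label{diss}
D\ge\frac{\kappa\gamma|s|}{\eta\alpha(\tau)}\ge0.
\end{equation}
Differentiating \eqref{imp} gives, almost everywhere,
\begin{equation}\label{xdot}
x'=Jx+we_r+\lambda x-(\ln\tau)'(E+\nu I)x.
\end{equation}
We have $x^TPx'=0$ and $(\ln V_1)'=(1+\nu)(\ln\tau)'$. Therefore, by \eqref{id},
\begin{equation}\label{Vdot}
(\ln V_1)'=\frac{1+\nu}{q+2\nu}\,(s^2-q+2\lambda-2D).
\end{equation}
For every $\nu\ge0$, the fraction lies between $1/\max(2,\max_{\mathcal S}q)$ and $1$. Also $q-2\lambda\ge1/2$. It follows that there are $c\in(0,1/4]$ and $C\ge1$, depending only on $r$, such that almost everywhere
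\begin{equation}\label{two}
|s|\le C,\qquad(\ln V_1)'\le C|s|-c(1+D),\qquad|s|'\le C(1+D).
\end{equation}
To obtain the third inequality, multiply \eqref{xdot} by $\sign(s)e_r^TP$ where $s\neq0$. The term containing $w$ is nonpositive by \eqref{diss}. The last term is bounded by a constant times $|(\ln V_1)'|$, hence by a constant times $1+D$. The other terms are bounded. On the set where $s=0$, we have $|s|'=0$ almost everywhere.

Choose $\varepsilon=c/(4C(C+2))$. Let $V_1^0$ be the value of $V_1$ at $t_0$, and let $[0,\theta_1)$ be the maximal interval on which $V_1^0/2<V_1<2V_1^0$. Since $\alpha$ is nondecreasing and $\eta$ is nonincreasing, on this interval
\[
\tau_0/2\le\tau\le2\tau_0,\qquad\eta\,\alpha(\tau)\,\tau\le2\eta_0\,\alpha(\tau_0)\,\tau_0.
\]
Take $I=[\theta-2\varepsilon,\theta]\subset[0,\theta_1)$. In the original time, $I$ lasts at least $\varepsilon\tau_0$. By $(H)$ and \eqref{safe},
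\[
\int_I\frac{\kappa\gamma}{\eta\alpha(\tau)}\,d\theta\ \ge\ \frac{\kappa\,\varepsilon\tau_0\,\mu(\varepsilon\tau_0)}{2\eta_0\alpha(\tau_0)\tau_0}\ \ge\ \frac12.
\]
Thus \eqref{diss} yields $\min_I|s|\le2\int_ID$. Integrating the third inequality of \eqref{two} from a point of minimum up to $\theta$, we get
\[
|s(\theta)|\le(C+2)\int_{\theta-2\varepsilon}^\theta(1+D).
\]
We integrate this bound, and use $|s|\le C$ before time $2\varepsilon$. For every $\theta<\theta_1$,
\[
\int_0^\theta|s|\le2\varepsilon C+2\varepsilon(C+2)\int_0^\theta(1+D).
\]
The second inequality of \eqref{two} now gives
\[
\ln\frac{V_1}{V_1^0}\le2\varepsilon C^2-\frac c2\int_0^\theta(1+D)\le\frac c2(1-\theta).
\]
Hence $\theta_1\le1+2/c$. Since $e^{c/2}<2$, we have $V_1=V_1^0/2$ at $\theta_1$. The lemma holds with $L=2+4/c$.
\end{proof}

For the robust controller, fix $k>\bar\Phi$ and take
\begin{equation}\label{static}
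\kappa=k-\bar\Phi,\qquad\lambda=0,\qquad\eta\equiv1,\qquad\alpha(\tau)=\frac\kappa\tau\int_0^{\varepsilon\tau}\mu(h)\,dh,
\end{equation}
with $u\in[-k,k]$ at $z=0$. Then \eqref{law} is a static state feedback, and it does not depend on $\gamma_M$.

\begin{theorem}\label{robust}
Assume $(H)$. Every solution of \eqref{sys} under the feedback \eqref{law}, \eqref{static} tends to the origin and satisfies $V_1(z(t))\le2V_1(z(t_0))$ for $t\ge t_0\ge0$. If \eqref{log} holds, this feedback stabilizes \eqref{sys} in finite time, and
\begin{equation}\label{upper}
z(t)=0\quad\text{for all }t\ge C_r\,\Theta([z_0/\kappa]_\mu),
\end{equation}
where $C_r$ depends only on $r$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{robust}]
The function $\alpha$ is positive, nondecreasing and $C^1$, and $\alpha(\tau)\le\varepsilon\kappa\mu(\varepsilon\tau)$. So \eqref{safe} holds at every nonzero state. The closed-loop inclusion is upper semicontinuous in $z$, with compact convex values and linear growth, so solutions exist for all time. By \eqref{imp}, $z_i=V_1\tau^{r-i}x_i$ with $x\in\mathcal S$. Hence $V_1$ is continuous, positive definite and radially unbounded. Moreover, $V_1=\kappa\int_0^{\varepsilon\tau}\mu$ lies between $\kappa\omega(\varepsilon\tau/2)$ and $\kappa\omega(\varepsilon\tau)$, that is,
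\begin{equation}\label{tau}
\psi(V_1/\kappa)\le\varepsilon\tau\le2\psi(V_1/\kappa).
\end{equation}

Apply Lemma \ref{key} repeatedly from a time $t_0$ at which $z\ne0$. Then $V_1$ tends to zero, in finite or infinite time, and meanwhile stays below twice its value at $t_0$. No solution can leave the origin: otherwise, letting $t_0$ decrease to a departure time would contradict this bound. This proves the first assertion.

Let $z_0\neq0$ and $v=V_1(z_0)/\kappa$. By \eqref{sub}, $\psi(2^{-n}v)\le2\psi(\sigma)$ for $\sigma\ge2^{-n-1}v$. By \eqref{tau}, the total duration of the halvings is therefore at most
\[
\frac{2L}\varepsilon\sum_{n\ge0}\psi(2^{-n}v)
\le\frac{4L}{\varepsilon\ln2}\sum_{n\ge0}\int_{2^{-n-1}v}^{2^{-n}v}\frac{\psi(\sigma)}\sigma\,d\sigma
=\frac{4L}{\varepsilon\ln2}\,\Theta(v).
\]
Choose $c_0\in(0,1]$ such that $\max_i|x_i|\ge c_0$ on $\mathcal S$. Since $\tau\ge\psi(v)$ at time $0$, some $i$ satisfies $|z_i(0)|/\kappa\ge c_0v\,\psi(v)^{r-i}$. Hence $[z_0/\kappa]_\mu\ge c_0v$, and \eqref{upper} follows from \eqref{sub}. Under \eqref{log}, this bound is locally bounded in $z_0$ and tends to zero with $z_0$.
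\end{proof}

\noindent\textbf{Discussion:} When $V_1$ is of order $v$, the gain accumulates enough to bring the state near the switching surface in a time of order $\psi(v)$. The surface is shaped so that halving $V_1$ takes a fixed multiple of that time. Condition \eqref{log} says that these times are summable. A similar summation over shrinking windows underlies the method of Lebeau and Robbiano \cite{LR}. For constant $\mu$, the feedback reduces to a homogeneous relay built on an implicit Lyapunov function of the kind used in \cite{Korobov,PEP}.

\section{Adaptive Controller}

Suppose now that $\mu$ and $\gamma_M$ are unknown. We adapt the switching surface and leave the amplitude fixed. In the \emph{reaching mode} we use \eqref{imp}, \eqref{law} with $\alpha\equiv1$ and $\lambda=1/4$:
\begin{equation}\label{adapt}
x_i=\frac{z_i}{\eta\,\tau^{r+1-i}},\quad x^TPx=1,\qquad u=-k\sign(e_r^TPx),\qquad\dot\eta=-\frac\eta{4\tau},\quad\eta(0)=1.
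\end{equation}
As soon as $z=0$, the controller passes to the \emph{holding mode} $u=-k\sign(z_r)$.

If $\bar\Phi$ is unknown as well, we start from any $k>0$ and add a monotone rule in the spirit of \cite{Huang}.

\medskip\noindent
$(S)$\quad At each integer time $n\ge1$, increase $k$ by $1$ unless $z\equiv0$ on $[n-1,n]$. If the controller is in holding mode and $z(n)\ne0$, return to the reaching mode with $\eta=1$.

\begin{theorem}\label{adaptive}
Assume $(H)$ and \eqref{log}.
\begin{description}
\item[$(i)$] For every fixed $k>\bar\Phi$, the controller \eqref{adapt} with its holding mode stabilizes \eqref{sys} in finite time.
\item[$(ii)$] With Rule $(S)$, which uses none of $\mu$, $\gamma_M$, $\bar\Phi$, every solution is identically zero after a finite time, and $k$ changes finitely many times.
\end{description}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{adaptive}]
For any amplitude, a solution in reaching mode can be continued as long as $z\ne0$. Indeed, $u$ is bounded on bounded intervals, and $\tau(z,\eta)\ge\tau(z,1)$ keeps $\eta$ positive. In holding mode with $k>\bar\Phi$, the function $|z_r|$ is nonincreasing, so a solution at the origin stays there.

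We prove $(i)$ under the weaker assumptions that $\eta(0)\in(0,1]$ and that $k$ is piecewise constant with $k\ge\bar\Phi+\kappa$, $\kappa>0$. Let $z_0\neq0$. Here $V_1=\tau$. In the time $\theta=\int_0^tdt/\tau$, equations \eqref{adapt} and \eqref{two} give
\begin{equation}\label{apriori}
\eta\le e^{-\theta/4},\qquad(\ln\tau)'\le C^2.
\end{equation}
Define a nonincreasing function with values in $[0,\infty]$ by
\[
g(\theta)=\sup\{h>0:\ \varepsilon\kappa\mu(\varepsilon h)<e^{-\theta/4}\},\qquad\sup\emptyset=0.
\]
Choose $\theta_*\ge0$ with $e^{-\theta_*/4}\le\varepsilon\kappa\mu(1)$. By Fubini's theorem and \eqref{log},
\begin{equation}\label{gint}
\int_{\theta_*}^\infty g(\theta)\,d\theta\le\frac4\varepsilon\int_0^1\ln\frac{\mu(1)}{\mu(h)}\,dh<\infty.
\end{equation}

Divide the motion before arrival into steps. Step $n\ge0$ starts at $\theta=\theta_n$ with $\tau=\tau_n$, where $\theta_0=0$. If \eqref{safe} holds at that moment, the step lasts until $\tau$ is halved, as in Lemma \ref{key}. Otherwise it is a \emph{waiting step}, which lasts one unit of $\theta$, or until arrival if this comes first. With $M=e^{C^2}>2$, in both cases $\tau\le M\tau_n$ during the step, and the step takes at most $\max(L,M)\tau_n$ in the original time.

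At most one waiting step starts in each interval $[j,j+1)$ of values of $\theta$. For such a step, the failure of \eqref{safe} and the bounds \eqref{apriori} give $\tau_n\le\min\{g(j),M^{j+1}\tau_0\}$. We have $\tau_{n+1}\le M\tau_n$ after a waiting step and $\tau_{n+1}=\tau_n/2$ after any other step. Summing these relations over finitely many steps and passing to the limit, we obtain
\begin{equation}\label{F}
\sum_n\tau_n\le F(\tau_0):=2\tau_0+2M\sum_{j\ge0}\min\{g(j),M^{j+1}\tau_0\}.
\end{equation}
By \eqref{gint} and dominated convergence, $F$ is finite and tends to $0$ at $0$. It is also nondecreasing.

If there are finitely many steps, the last one ends at the origin. Otherwise $\tau_n\to0$, and since $z_i=\eta\tau^{r+1-i}x_i$, the state is zero at the limit time. So the origin is reached by time $\max(L,M)F(\tau_0)$. Until then $\tau\le MF(\tau_0)$, which bounds $|z|$ because $\eta\le1$. When $\eta(0)=1$, the number $\tau_0=\tau(z_0,1)$ is locally bounded in $z_0$ and tends to zero with $z_0$. This proves $(i)$.

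For $(ii)$, suppose that $k$ is increased infinitely often. Then $k\ge\bar\Phi+1$ from some integer time on. Just after that time, either $z=0$ in holding mode, or the controller is in reaching mode with $\eta\le1$. By the above, $z$ is eventually zero, so the increases stop. This is a contradiction. Hence there are finitely many increases, which by Rule $(S)$ means that $z\equiv0$ after a finite time.
\end{proof}

\noindent\textbf{Discussion:} The variable $\eta$ is the control authority that the surface demands. It decreases at the current bandwidth $1/\tau$, so it plays the role that $\alpha(\tau)$ has in the robust design. For $\mu(h)=c\exp(-h^{-\beta})$ with $0<\beta<1$, we have $g(j)=O(j^{-1/\beta})$. Splitting \eqref{F} where $M^j=\tau_0^{-1/2}$ gives a settling time $O\big((\ln(1/|z_0|))^{1-1/\beta}\big)$ as $z_0\to0$. This is the order of the bound \eqref{upper}, obtained here without knowing $\beta$.

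\section{Necessity and optimal settling time}

Throughout this section, $r\ge2$ and $\varphi=0$.

\begin{theorem}\label{lower}
Fix any controller and any $z_0\ne0$.
\begin{description}
\item[$(i)$] If \eqref{log} fails, there is an admissible gain for which $z(t)\ne0$ on $[0,T_*)$. Here $T_*>0$ depends only on $\mu$ and $\gamma_M$, and $T_*=\infty$ if $\gamma_M\ge36\bar\mu$.
\item[$(ii)$] Suppose that $\gamma_M\ge36\bar\mu$ and that the controller always satisfies $|u|\le k$. Let $T$ be the supremum, over admissible gains, of the first time at which $z=0$. Then
\[
T\ge\frac{\Theta([z_0/k]_\mu)}{2^{15}+r}.
\]
\end{description}
\end{theorem}

We build the gain by cutting the actuator almost off whenever the velocity is large compared with the position, so that a fast approach becomes an overshoot. Switching the gain off to defeat fast linear feedbacks is an idea of \cite[Proposition 4.5]{CS}. Here it must defeat every controller while respecting $(H)$ at all scales.

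Write $p=z_{r-1}$ and $y=z_r$, so that $\dot p=y$ and $\dot y=\gamma u$. Put $|z|_h=\max(|p|/h,|y|)$. A \emph{stage} of length $h$ and floor $b\in(0,\gamma_M]$ uses an auxiliary variable $R$, which starts at $h/2$. It consists of successive phases, chosen as follows until time $h$ has elapsed.
\begin{itemize}
\item If $R|y|<8|p|$, start an \emph{active phase}: set $\gamma=\gamma_M$ and $\dot R=8$ until $R|y|=8|p|$.
\item Otherwise start a \emph{pause}: set $\gamma=b$ and $\dot R=-1$ until $R$ is halved.
\end{itemize}
Every phase has positive length, and $0<R\le9h$ throughout.

\begin{lemma}\label{stage}
The mean of $\gamma$ over a completed stage is at least $\gamma_M/18$. Suppose that $|z|_h\ge A>0$ at the start of a stage and that $kbh\le2^{-11}A$. Then, as long as $|u|\le k$ almost everywhere since that start, the phases do not accumulate and $|z|_h\ge A/432$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{stage}]
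If the active phases of a completed stage have total length $\ell$, the final value of $R$ is $h/2+8\ell-(h-\ell)>0$. Hence $\ell>h/18$.

Let $W=R\max(|p|,R|y|/8)$. At the start, $W\ge h^2A/32$. We show that this bound holds during active phases and at both ends of every complete pause. In an active phase $W=R|p|$, so $\dot W\ge8|p|-R|y|\ge0$.

Consider a pause that starts at $(p_*,y_*,R_*)$ with the bound in force. At that moment $W=R_*^2|y_*|/8$, so $|y_*|\ge A/324$. During the pause,
\[
|y-y_*|\le kbh\le|y_*|/4,
\]
and thus $|y|\ge A/432$. If the pause is completed, then at its end $R=R_*/2$ and
\[
|p|\ge\frac34|y_*|\frac{R_*}2-|p_*|\ge\frac{R_*|y_*|}4.
\]
So $W\ge R|p|\ge R_*^2|y_*|/8$, and the bound is preserved.

Since $W\le\frac{81}8h^2|z|_h$, we have $|z|_h\ge A/324$ during active phases. Finally, $|\dot y|\le k\gamma_M$, so $y$ is bounded on the stage. The inequality $R_*^2|y_*|\ge h^2A/4$ then bounds the lengths $R_*/2$ of the pauses from below. An active phase is followed by a pause, so the phases do not accumulate.
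\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
If $\gamma_M\ge36\bar\mu$, put $T_*=\infty$. Otherwise we are in case $(i)$, where $\mu(0^+)=0$. We then choose $h_*>0$ with $\mu(h_*)\le\gamma_M/36$ and put $T_*=h_*(1-\bar\mu/\gamma_M)$.

\emph{Construction.} Suppose that, under the gain $\gamma\equiv\gamma_M$, a time $t_0$ satisfies $A_0:=|z_r(t_0)|>0$ and $z\ne0$ on $[0,t_0]$. Keep $\gamma=\gamma_M$ up to $t_0$, and then run stages $n=0,1,\dots$ in succession. Some stages will be aborted. Let $j_n$ be the number of stages aborted before stage $n$. Fix $k_0>0$, and give stage $n$ the length $h_n$ and floor $b_n$ defined by
\[
A_n=2^{-9n}A_0,\quad k_n=2^{j_n}k_0,\quad h_n=2^{-3-j_n}\psi(A_{n+1}/k_n),\quad b_n=\min\{\gamma_M,2\mu(8h_n)\}.
\]
The sequence $h_n$ is nonincreasing, and $h_{n+1}\le h_n/2$ if stage $n$ is aborted. Moreover,
\[
k_nb_nh_n\le k_n\,\omega(8h_n)/4\le A_{n+1}/4=2^{-11}A_n.
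\]

Assume that $|z|_{h_n}\ge A_n$ at the start of stage $n$, as is true for $n=0$. If $|u|\le k_n$ almost everywhere in every phase, the stage is completed, and Lemma \ref{stage} gives $|z|_{h_n}\ge A_n/432>A_{n+1}$ throughout. Otherwise, let $t'$ be the last time up to which $|u|\le k_n$ has held almost everywhere in the stage. The same strict inequality holds up to $t'$. We continue the phase that is running or starting at $t'$ for a short positive time, during which $|z|_{h_n}\ge A_{n+1}$ by continuity, and then \emph{abort} the stage. By causality, cutting a phase short does not change the earlier motion.

In both cases the next stage starts with $|z|_{h_{n+1}}\ge|z|_{h_n}\ge A_{n+1}$. Thus $z\ne0$ during every stage. On an aborted stage, the essential supremum of $|u|$ exceeds $k_n$. We stop at time $t_0+T_*$, or at the accumulation time of the stages if this comes first, and set $\gamma=\gamma_M$ afterwards.

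\emph{Admissibility.} We show that the gain built up to any moment, and extended by $\gamma_M$, satisfies $(H)$. This ensures that the response of the controller is defined at each step of the construction. The same argument applies to the final gain.

Let $I$ be an interval of length $h$. If $\mu(h)>\gamma_M/36$, then $T_*$ is finite and $h>h_*$, so
\[
\int_I\gamma\ge\gamma_M(h-T_*)\ge\bar\mu h.
\]
Suppose now that $\mu(h)\le\gamma_M/36$. At most two stages overlap $I$ while being cut by an end of $I$ or by the end of the construction. Call stage $n$ short if $h_n<h/8$. Remove from $I$ all short stages that are cut or aborted. The cut ones have total length at most $h/4$. So do the aborted ones, because their lengths $h_n$ decrease at least by half each time.

The rest of $I$ has measure at least $h/2$ and consists of pieces of three kinds:
\begin{itemize}
\item intervals where $\gamma=\gamma_M$;
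\item completed stages, on which the mean of $\gamma$ is at least $\gamma_M/18$;
\item parts of stages that are not short, on which $\gamma\ge b_n\ge2\mu(h)$.
\end{itemize}
The mean of $\gamma$ on each piece is at least $2\mu(h)$. Hence $\int_I\gamma\ge h\mu(h)$.

\emph{Proof of $(i)$.} Since $\psi$ is increasing, \eqref{sub} gives, for every $v>0$,
\begin{equation}\label{sum}
\frac18\sum_{n\ge1}\psi(2^{-9n}v)\ge\frac{\Theta(2^{-9}v)}{72\ln2}\ge2^{-15}\Theta(v).
\end{equation}
If $z_r\equiv0$ under the gain $\gamma_M$, then $z(t)=e^{tJ}z_0$ never vanishes and we are done. Otherwise, $z\neq0$ up to and slightly beyond the time $\inf\{t:z_r(t)\ne0\}$, so a suitable $t_0$ exists. Run the construction with $k_0=1$.

Suppose that the stages accumulate at a finite time. If infinitely many are aborted, the control for the final gain is unbounded on a bounded interval, which is excluded. So $j_n$ is eventually constant, all late stages are completed, and $\sum h_n<\infty$. By \eqref{sum}, $\Theta$ is finite, contrary to the failure of \eqref{log}. Hence the stages cover $[t_0,t_0+T_*)$, and $z\ne0$ on $[0,T_*)$.

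\emph{Proof of $(ii)$.} We may assume $T<\infty$, so that \eqref{log} holds by $(i)$. Put $v=[z_0/k]_\mu$ and $h=\psi(v)$. Then $|z_i(0)|=kv\,h^{r-i}$ for some $i$. Under the gain $\gamma_M$, the state first vanishes at a time $t_1\le T$. Integrating the chain backward from $t_1$ gives $|z_i(0)|\le T^{r-i}\max_{[0,t_1]}|z_r|$. Let $t_0<t_1$ attain this maximum. Then
\[
A_0/k\ge v\min\{1,(h/T)^{r-1}\}.
\]
Run the construction from $t_0$ with $k_0=k$. No stage is aborted, so \eqref{sum} yields
\[
T\ge\sum_nh_n\ge2^{-15}\Theta(A_0/k).
\]
If $T\le h$, this proves $(ii)$. If $T>h$, we use $\psi\le h$ on $(0,v]$ to get
\[
2^{15}T\ge\Theta\big(v(h/T)^{r-1}\big)\ge\Theta(v)-(r-1)h\ln(T/h)\ge\Theta(v)-(r-1)T,
\]
and $(ii)$ follows again.
\end{proof}

\noindent\textbf{Discussion:} The gain built in $(i)$ is positive, with finitely many constant pieces on each bounded interval. On each such interval it therefore satisfies the classical hypothesis for some $\gamma_m$.

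Assume now \eqref{log}, $\gamma_M\ge36\bar\mu$, $k>0$ and $k\ge2\bar\Phi$. By \eqref{sub} and Theorems \ref{robust} and \ref{lower}, the best worst-case settling time from $z_0$, among all controllers with $|u|\le k$, equals $\Theta([z_0/k]_\mu)$ up to factors depending only on $r$. The static relay attains this order. For fixed $k$ and $\mu$, as $z_0\to0$, the order is
\[
\max_i|z_i(0)|^{1/(r+1-i+\beta)}\quad\text{if }\mu(h)=c\min(h,1)^\beta,\ \beta\ge0,
\]
\[
\big(\ln(1/|z_0|)\big)^{1-1/\beta}\quad\text{if }\mu(h)=c\exp(-h^{-\beta}),\ 0<\beta<1.
\]

\section{Conclusions}

For chains of length at least two and the classes of uncertainty defined by $(H)$, integrability of $\ln\mu$ at zero is the exact condition for uniform finite time stabilization by deterministic causal controllers with locally bounded controls. A positive lower bound on the gain is not needed. Whenever the problem is solvable, a static relay solves it, and so does an adaptive relay that does not depend on $\mu$. The numerical constants, including the ratio $36$, have not been optimized. The state is assumed to be measured exactly, and the effects of noise and sampling remain to be studied.

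\end{document}
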